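# Truthful Federated Regression under the Absolute Loss: Random Dictatorship Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a linear model can be learned, without payments, from workers who may misreport their labels. Each worker holds many samples and wants a small absolute loss on them. A constant approximation of the optimal loss has been known for one-dimensional models since 2008. In higher dimensions the question has been open for mechanisms that are truthful in expectation, a class that contains all deterministic and universally truthful mechanisms. We answer it negatively: with two workers, two features and $m$ samples per worker, every such mechanism has approximation ratio $\Omega(m)$. We then find the exact large-sample ratio for inputs drawn from worker-specific distributions, including arbitrary nondegenerate Gaussians. For any number of workers and any dimension at least two, the optimal ratio converges almost surely to $1+2/\sum_i H_i^{-1}$, where $H_i$ measures how poorly the inputs of worker $i$ cover those of the others. This value is attained by letting one randomly selected worker choose the model. The main step is to treat the noise in the output as a payment that all workers bear together, and to show that such payments cannot make the output respond to the strength of their preferences in a two-sided conflict.

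## 1 Introduction

In a federated learning system, a master node builds one model from the data of many workers. When the data are heterogeneous, the workers disagree about which model is best, and each may alter its labels to pull the model toward its own optimum. Such a worker is strategic rather than malicious: it reports correctly whenever doing so is in its interest. This motivates learning rules, called *mechanisms*, under which truthful reporting is a dominant strategy. Their accuracy is measured by the worst-case ratio between the total loss they incur and the smallest possible total loss.

Dekel, Fischer and Procaccia [2010] formulated this problem for regression with public inputs and private labels. If each worker holds a single sample, minimizing the total absolute loss is truthful. If workers hold several samples it is not, unless payments are allowed. For constant functions and for homogeneous linear functions of one variable, they gave a deterministic 3-approximation and proved it optimal. For two or more variables they left the problem open, and conjectured that deterministic truthful surjective mechanisms are dictatorial. Later work on the many-sample model treats randomization [Procaccia and Tennenholtz, 2013; Lu et al., 2009] and advice [Balkanski and Zhu, 2024], again in one dimension.

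There are good reasons to hope that randomization helps in higher dimensions. With one sample per worker and the squared error as the objective [Chen et al., 2018], the best deterministic ratio for $d$ parameters is $d+1$. It drops below $2$ if workers with absolute losses need only be truthful in expectation [Huang et al., 2026]. In classification with shared inputs, a random dictator achieves the optimal ratio $3-2/n$ with $n$ equally weighted workers [Meir et al., 2011; 2012]. Moreover, a randomized mechanism can punish workers by adding noise to the model, which resembles burning money [Hartline and Roughgarden, 2008].

This last possibility makes lower bounds difficult. The random dictatorship theorems of Gibbard [1977] and Hylland [1980] assume unrestricted preferences over finitely many alternatives. Their counterparts for public goods [Zhou, 1991; Dutta et al., 2002] concern deterministic mechanisms or an ordinal notion of truthfulness, on very large preference domains. In regression the losses are convex, and their growth at infinity is fixed by the public inputs. Rare and distant outputs therefore act as payments of publicly known size. We overcome this difficulty by observing that a payment charged to one worker is also charged, up to a bounded factor, to all the others. A nearly indifferent worker will not tolerate it, and comparing many scales of indifference shows that the payments are useless.

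We make the following contributions.

- We prove that no mechanism that is truthful in expectation has a bounded ratio in dimension $d\ge2$. The ratio is at least $m/100$, already for two workers. To our knowledge, only constant lower bounds were known for this class.
- For a broad family of input distributions, we determine the exact limit of the optimal ratio, for every $n\ge2$ and $d\ge2$. The result holds for each tuple of distributions separately, even if the mechanism is tailored to the realized inputs.
- We show that a weighted random dictatorship attains this limit. Asymptotically, neither combining the reports of several workers nor adding noise improves the ratio.

## 2 Problem Formulation

There are $n\ge2$ workers and a master node. Worker $i$ has public inputs $x_{i1},\dots,x_{im}\in\mathbb R^d$ and private labels $y_i=(y_{i1},\dots,y_{im})\in\mathbb R^m$. The collection $X$ of all inputs is the *design*. The local and total losses of a model $\theta\in\mathbb R^d$ are
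$$f_i(\theta)=\frac1m\sum_{j=1}^m|\langle x_{ij},\theta\rangle-y_{ij}|,\qquad F(\theta)=\sum_{i=1}^n f_i(\theta).$$
A mechanism $\mathcal M$ for the design $X$ maps the reported labels $y=(y_1,\dots,y_n)$ to a probability distribution on $\mathbb R^d$. There are no payments. We impose no continuity, symmetry or computational restriction on $\mathcal M$.

### 2.1 Truthfulness and Approximation Ratio

**Definition 1.** A mechanism $\mathcal M$ is *truthful in expectation* if, for all true labels $y$, all workers $i$ and all reports $y_i'$,
$$\mathbb E_{\theta\sim\mathcal M(y)}f_i(\theta)\le\mathbb E_{\theta\sim\mathcal M(y_i',y_{-i})}f_i(\theta).$$
It *has ratio* $\rho\ge1$ if $\mathbb E_{\theta\sim\mathcal M(y)}F(\theta)\le\rho\min_\theta F(\theta)$ for all $y$. We write $\rho(X)$ for the infimum of the ratios of such mechanisms.

Deterministic truthful mechanisms satisfy Definition 1. So do report-independent mixtures of them, which are called *universally truthful*. Lower bounds on $\rho(X)$ therefore apply to both.

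## 3 Algorithm Development

We first describe the mechanism that turns out to be optimal, and then the additional power that a general mechanism has.

### 3.1 Weighted Random Dictatorship

The sensitivity of worker $i$ to a change $u$ of the model is $\hat N_i(u)=\frac1m\sum_j|\langle x_{ij},u\rangle|$. This is a norm if the inputs of worker $i$ span $\mathbb R^d$. When this holds for all workers, define
$$\hat H_i=\max_{u\ne0}\frac{\sum_{j\ne i}\hat N_j(u)}{\hat N_i(u)}.\tag{1}$$
A large $\hat H_i$ means that some direction matters little to worker $i$ and much to the others. Such a worker should rarely choose the model. Algorithm 1 adapts the weighted random dictators of Meir et al. [2011; 2012] accordingly.

> **Algorithm 1: Weighted Random Dictatorship (WRD)**
>
> **Input:** design $X$ and reported labels $y$
>
> 1. Compute $\hat H_1,\dots,\hat H_n$ from $X$ by (1).
> 2. Select worker $i$ with probability $\hat H_i^{-1}/\sum_j\hat H_j^{-1}$.
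> 3. Output the minimum-norm minimizer of the reported loss of worker $i$.

### 3.2 Noise as a Shared Payment

The slope of an absolute value depends only on the sign of its argument. Hence two opposing labels cancel between them and reinforce each other outside. For $\alpha\le\beta$ and $\sigma\in[-1,1]$,
$$\frac{1+\sigma}2|t-\alpha|+\frac{1-\sigma}2|t-\beta|=\operatorname{dist}(t,[\alpha,\beta])+\sigma\Big(\operatorname{clip}_{[\alpha,\beta]}(t)-\frac{\alpha+\beta}2\Big)+\frac{\beta-\alpha}2,\tag{2}$$
where $\operatorname{clip}_{[\alpha,\beta]}$ is the projection onto $[\alpha,\beta]$. The second term on the right is bounded and carries the private slope $\sigma$. The first term does not depend on $\sigma$, so its expectation plays the role of a payment.

**Remark 1.** With real payments, exact minimization of $F$ can be made truthful [Dekel et al., 2010]. One might imitate this by adding noise in directions that hurt one worker much more than the others. Our lower bounds show that the imitation fails once there are enough samples, even if the harm to the others is a very small fraction of the intended charge.

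## 4 Theoretical Analysis

We give the guarantee of WRD, then a worst-case lower bound, and finally the exact large-sample ratio. Only the last result needs assumptions. There, worker $i$ draws its inputs independently from a distribution $D_i$, while the labels remain arbitrary.

**Assumption 1 (Finite Mean).** For every $i$, $\mathbb E_{x\sim D_i}\|x\|<\infty$.

Define the *directional measure* of $D_i$ on the unit sphere by
$$\nu_i(B)=\mathbb E\big[\|x\|\,\mathbf 1\{x\neq0,\ \varsigma x/\|x\|\in B\}\big],$$
where $x\sim D_i$ and $\varsigma$ is an independent uniform sign.

**Assumption 2 (Comparable Directions).** There are a measure $\nu$ with full support on the unit sphere and a constant $\kappa\ge1$ such that $\nu\le\nu_i\le\kappa\nu$ for every $i$.

Both assumptions hold for nondegenerate Gaussians with arbitrary means and covariances, because each $\nu_i$ then has a continuous positive density. They also hold for integrable distributions with full support and bounded density ratios. The constant $\kappa$ does not enter our bounds.

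### 4.1 Approximation Guarantee

The analysis of WRD is the usual triangle-inequality argument for random dictators; see Appendix A.

**Theorem 1.** *If the inputs of each worker span $\mathbb R^d$, then WRD is universally truthful and has ratio $1+2/\sum_i\hat H_i^{-1}$.*

### 4.2 Worst-Case Lower Bound

The bound in Theorem 1 depends on the design. The next theorem, proved in Appendix B, shows that no mechanism can replace it by a function of $n$ and $d$.

**Theorem 2.** *For all $n\ge2$, $d\ge2$ and $m\ge1$, there is a design $X$ with $m$ inputs per worker such that $\rho(X)\ge m/100$.*

The proof is elementary and involves finitely many label vectors. It uses two workers whose inputs lie on three lines in a plane. The condition $d\ge2$ is necessary, since ratio $3$ is achievable for $d=1$ [Dekel et al., 2010].

### 4.3 Exact Large-Sample Ratio

Define the population versions of the quantities in (1):
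$$N_i(u)=\mathbb E_{x\sim D_i}|\langle x,u\rangle|,\qquad H_i=\max_{u\ne0}\frac{\sum_{j\ne i}N_j(u)}{N_i(u)}.$$
Under Assumptions 1 and 2 each $N_i$ is a norm, so $0<H_i<\infty$.

**Theorem 3 (Optimality of WRD).** *Let $n\ge2$ and $d\ge2$, and let Assumptions 1 and 2 hold. Give each worker $i$ an i.i.d. sequence of inputs from $D_i$, and let $X^m$ consist of the first $m$ inputs of every worker. Then, almost surely,*
$$\lim_{m\to\infty}\rho(X^m)=\rho^*:=1+\frac{2}{\sum_{i=1}^nH_i^{-1}}.$$

The proof is in Appendix C. It considers conflicts in which worker $i$ prefers a model $p$ and all other workers prefer a model $q$. We first show that the share of the output won by worker $i$ is the same whether it cares much less or much more than its opponents. We then embed the conflict in a triangle and apply Hylland's theorem at vanishing scales. This shows that the shares do not depend on the direction of the conflict and sum to one. Each worker therefore keeps its share even in the direction where this is most costly to the others.

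**Remark 2.** The bound $\liminf_m\rho(X^m)\ge\rho^*$ also holds when $|t|$ is replaced by any continuous loss $\ell\ge0$ with $\sup_t|\ell(t)-|t||<\infty$. This covers the Huber, log-cosh and $\epsilon$-insensitive losses. The one change needed is given in Appendix C.1.

## 5 Examples

If all workers share one input distribution satisfying the assumptions, then $H_i=n-1$ and $\rho^*=3-2/n$. The ratio known from classification with shared inputs is thus also the exact limit for regression in every dimension $d\ge2$.

Next, let two workers have centered Gaussian inputs with covariances $\operatorname{diag}(K^2,1)$ and $\operatorname{diag}(1,K^2)$, where $K\ge1$. Then $H_1=H_2=K$ and $\rho^*=1+K$. For large $K$, each worker cares almost exclusively about its own coordinate, so the two barely conflict. Nevertheless, no truthful mechanism asymptotically beats a coin toss that hands both coordinates to one of them. In particular, unbounded ratios do not require the special designs of Theorem 2.

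## 6 Conclusions

For linear regression with the absolute loss and at least two features, truthfulness in expectation is incompatible with a bounded approximation ratio. Under mild conditions on the input distributions, the optimal large-sample ratio is an explicit function of their heterogeneity, and a weighted random dictatorship attains it. Our analysis gives no rate of convergence in Theorem 3, and it does not decide whether the linear growth in Theorem 2 is the worst possible.

## A Proof of Theorem 1

The selection does not depend on the labels. The selected worker obtains its optimum by reporting truthfully, and the other reports are ignored. Hence WRD is universally truthful.

Let $\theta^*$ minimize $F$ and let $\theta_i$ minimize $f_i$. The triangle inequality gives
$$f_j(\theta_i)\le f_j(\theta^*)+\hat N_j(\theta_i-\theta^*),\qquad \hat N_i(\theta_i-\theta^*)\le f_i(\theta_i)+f_i(\theta^*)\le2f_i(\theta^*).$$
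Together with $f_i(\theta_i)\le f_i(\theta^*)$, these imply $F(\theta_i)\le F(\theta^*)+2\hat H_if_i(\theta^*)$. Averaging with the probabilities of Algorithm 1 proves the bound. ∎

## B Proof of Theorem 2

The claim is trivial for $m\le100$. For every integer $K\ge1$, we construct a design with $n=d=2$ and $9K+12$ inputs per worker such that $\rho(X)\ge0.16K$. Padding with zero inputs, zero coordinates and workers with zero inputs preserves this bound: give the new inputs zero labels and project the output onto the first two coordinates. For $m>100$, the choice $K=\lfloor(m-12)/9\rfloor\ge0.8m/9$ then proves the theorem. We omit the common factor $1/m$ from all losses.

### B.1 The Design

Let $a=(1,0)$, $b=(0,1)$ and $c=(0,0)$. The barycentric coordinates of this triangle are $t_a=\theta_1$, $t_b=\theta_2$ and $t_c=1-\theta_1-\theta_2$. Put $z_j=\operatorname{clip}_{[0,1]}(t_j)$ and
$$\varepsilon=\frac1{100K},\qquad L=3K+2,\qquad s_r=\varepsilon^r\quad(1\le r\le L).$$
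Let $w_{1a}=w_{2b}=K$, and let $w_{ij}=1$ for the other pairs $i\in\{1,2\}$, $j\in\{a,b,c\}$. For each $j$, worker $i$ has a block of $L+2$ inputs $\gamma\nabla t_j$, where $\gamma$ ranges over
$$\frac{w_{ij}}2,\quad\frac{w_{ij}-s_1}2,\quad\frac{s_1-s_2}2,\quad\dots,\quad\frac{s_{L-1}-s_L}2,\quad\frac{s_L}2.$$
This gives $3(L+2)=9K+12$ inputs per worker.

Each input can be labeled so that its loss is $\gamma|t_j|$ or $\gamma|t_j-1|$. The weights in a block sum to $w_{ij}$, and their subset sums include $w_{ij}/2$ and $(w_{ij}\pm s_r)/2$. By (2), worker $i$ can therefore have any loss
$$U_i+\sum_j\sigma_jz_j+\sum_j\frac{w_{ij}-\sigma_j}2,\qquad U_i:=\sum_jw_{ij}\operatorname{dist}(t_j,[0,1]),\tag{3}$$
with $\sigma_j\in\{0,\pm w_{ij},\pm s_1,\dots,\pm s_L\}$. We fix one label vector for each such loss, and drop additive constants when applying truthfulness.

Let $\mathcal M$ be truthful in expectation with finite ratio $\rho$.

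**Lemma 1.** *If the reported loss of one worker has a unique minimizer $q$, then the other worker has a report that makes the output equal to $q$ almost surely.*

*Proof.* Let the other worker report the labels fitted exactly by $q$. If the first worker did the same, the optimal loss would be zero and the output would be $q$. By truthfulness, the first worker must also attain its minimum loss under its actual report. The output is thus $q$ almost surely. ∎

### B.2 Two Conflicts

We study two conflicts between a heavy worker $h$, who prefers a vertex $p$, and a light worker $l$, who prefers a vertex $q$. The third vertex is $o$.

| Conflict | $h$ | $l$ | $p$ | $q$ | $o$ | $u$ |
|---|---|---|---|---|---|---|
| I | 1 | 2 | $c$ | $a$ | $b$ | $z_a$ |
| II | 2 | 1 | $b$ | $c$ | $a$ | $1-z_b$ |

In both conflicts, $u$ takes values in $[0,1]$ and increases linearly from $0$ to $1$ along $[p,q]$. Set $W_i=U_i+w_{io}z_o$. This function is nonnegative and vanishes exactly on $[p,q]$. Comparing terms, we have
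$$W_i\ge\max\{U_i,|t_o|\},\qquad W_1\le KW_2,\qquad W_2\le KW_1.\tag{4}$$

**Lemma 2.** *Let $\eta=2\rho/K+0.15$. In either conflict, suppose that the reported loss of $l$ has the unique minimizer $q$. Then $h$ has a report for which $\mathbb Eu\le\eta$ and $\mathbb EW_h\le s_2$.*

*Proof.* For $1\le r\le L$, the losses of *level* $r$ are $W_h+s_ru$ for $h$ and $W_l+s_r(1-u)$ for $l$. The losses of level $0$ are $W_h+Ku$ and $W_l+(1-u)$. All have the form (3). Those of $h$ have the unique minimizer $p$, and those of $l$ have the unique minimizer $q$.

Let $u(r,r')$ and $P_i(r,r')$ be the expectations of $u$ and $W_i$ when $h$ reports level $r$ and $l$ reports level $r'$. By Lemma 1, either worker can force the opponent's preferred vertex. Truthfulness thus gives
$$P_h(r,r')\le s_r\quad(r\ge1),\qquad P_l(r,r')\le s_{r'}\quad(r'\ge1).\tag{5}$$

At levels $(0,0)$, the heavy block of $h$ has loss at least $Ku$. The total loss at $p$, including constants, equals $2$: each $c$-block contributes $1/2$, and the opposing block of $l$ contributes $1$. Hence $u(0,0)\le2\rho/K$. Adding the two truthfulness inequalities of $l$ between levels $0$ and $2$ yields
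$$u(0,2)\le u(0,0)\le2\rho/K.\tag{6}$$

Fix $1\le r<L$. At $(r,0)$, worker $h$ could report level $r+1$. With (5), this gives
$$P_h(r,0)\le s_r\big[u(r+1,0)-u(r,0)+\varepsilon\big].$$
At $(r,r)$, worker $l$ could report level $0$. With (4), this gives
$$s_r\big[u(r,0)-u(r,r)\big]\le P_l(r,0)\le KP_h(r,0).$$
Combining the two inequalities, we obtain
$$u(r,0)-u(r,r)\le K\big[u(r+1,0)-u(r,0)+\varepsilon\big].$$
The same argument with the workers exchanged gives
$$u(r,r)-u(0,r)\le K\big[u(0,r)-u(0,r+1)+\varepsilon\big].$$
Let $G_r=u(r,0)-u(0,r)$. Adding the last two inequalities shows $G_r\le K(G_{r+1}-G_r+2\varepsilon)$, that is,
$$G_{r+1}-2K\varepsilon\ge(1+1/K)(G_r-2K\varepsilon).$$
Since $G_L\le1$ and $(1+1/K)^{L-2}\ge8$, we get $G_2\le1/8+2K\varepsilon=0.145$. By (6), $u(2,0)\le2\rho/K+0.145$.

Now let $l$ make the report in the statement, and let $h$ report level $2$. Lemma 1 and truthfulness give $\mathbb EW_h\le s_2$, so $\mathbb EW_l\le Ks_2$. A worker $l$ whose true level is $0$ could make this same report. Therefore
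$$1-u(2,0)\le1-\mathbb Eu+Ks_2,$$
and $\mathbb Eu\le u(2,0)+Ks_2\le\eta$. ∎

### B.3 Combining the Conflicts

Consider the losses
$$g_1=U_1+s_1(1-z_c),\qquad g_2=U_2+s_1z_c+s_2z_b.$$
They have the form (3), and their unique minimizers are $c$ and $a$, respectively. Lemma 2 thus applies to worker 1 in Conflict I and to worker 2 in Conflict II.

In Conflict I, we have $1-z_c=\operatorname{clip}_{[0,1]}(t_a+t_b)\le u+|t_b|$. By (4), $g_1\le s_1u+2W_1$. In Conflict II, we have $z_c=\operatorname{clip}_{[0,1]}(1-t_b-t_a)\le u+|t_a|$, so $g_2\le s_1u+2W_2+s_2$.

Each worker could make the report provided by Lemma 2. The output at $(g_1,g_2)$ therefore satisfies
$$\mathbb Eg_1\le s_1\eta+2s_2,\qquad\mathbb Eg_2\le s_1\eta+3s_2.$$
On the other hand, $g_1+g_2\ge s_1$ everywhere. Hence $1\le2\eta+5\varepsilon\le4\rho/K+0.35$, which implies $\rho\ge0.16K$. ∎

## C Proof of Theorem 3

Pointwise convergence of finite convex functions on a dense set implies locally uniform convergence. By the strong law of large numbers, $\hat N_i\to N_i$ uniformly on the unit sphere, almost surely. Thus $\hat H_i\to H_i$, and Theorem 1 gives $\limsup_m\rho(X^m)\le\rho^*$. The rest of this appendix proves the lower bound.

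We use limits along ultrafilters. They exist for all bounded families of reals, are linear, preserve inequalities, and lie between the lower and upper limits.

### C.1 Passing to Population Losses

For a function $g$ on $\mathbb R^d$, let $\|g\|_*=\sup_\theta|g(\theta)|/(1+\|\theta\|)$. Let $\mathcal F_i$ be the set of functions $\theta\mapsto\mathbb E|\langle x,\theta\rangle-y|$, where $(x,y)$ has any joint law with $x\sim D_i$ and $\mathbb E|y|<\infty$. We call these functions *types*. They are convex and Lipschitz, and differ from $N_i$ by a bounded function. The *exact type at $p$* is $N_i(\cdot-p)$.

**Lemma 3.** *Almost surely, for every $i$ and every $f\in\mathcal F_i$, there are labels for worker $i$ in $X^m$ whose losses $f^m$ satisfy $\|f^m-f\|_*\to0$.*

*Proof.* Fix $f$, and draw the labels from their conditional law given the inputs. Almost surely, $f^m\to f$ locally uniformly and $\|\hat N_i-N_i\|_*\to0$. Also, $|f^m-\hat N_i|$ is at most the average absolute label, which stays bounded. These facts imply $\|f^m-f\|_*\to0$. By Fubini's theorem, suitable labels exist for almost every input sequence.

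The map $f\mapsto(f-N_i)/(1+\|\cdot\|)$ embeds $\mathcal F_i$ isometrically in the separable space $C_0(\mathbb R^d)$. Apply the preceding paragraph to a countable dense subset of $\mathcal F_i$. The distance from $f$ to the set of $m$-sample losses is 1-Lipschitz in $f$, so it tends to zero for every $f\in\mathcal F_i$. ∎

Fix input sequences for which Lemma 3 holds, and fix approximating labels for every type. Let $\rho$ be any finite number larger than $\liminf_m\rho(X^m)$. It suffices to show $\rho\ge\rho^*$.

Along a subsequence, there are mechanisms that are truthful in expectation and have ratio $\rho$. For a profile $\mathbf f=(f_1,\dots,f_n)$ of types, let $\mu_m$ be the output distribution on the approximating labels. The first moments of $\mu_m$ are eventually bounded. Indeed, $\sum_if_i^m\ge c_1\|\theta\|-c_2$ for large $m$ and some constants $c_1,c_2>0$, while $\int\sum_if_i^m\,d\mu_m\le\rho\sum_if_i^m(0)$.

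Fix a nonprincipal ultrafilter on the subsequence. For continuous $g$ with $\|g\|_*<\infty$, define $\mathsf E_{\mathbf f}[g]$ as the limit of $\int g\,d\mu_m$ along it. Then $\mathsf E_{\mathbf f}$ is a positive linear functional with $\mathsf E_{\mathbf f}[1]=1$. We do not need it to be represented by a measure. By Lemma 3 and the moment bound,
$$\mathsf E_{\mathbf f}[f_i]\le\mathsf E_{(f_i',\mathbf f_{-i})}[f_i]\quad\text{for all }f_i'\in\mathcal F_i,\tag{7}$$
$$\mathsf E_{\mathbf f}\Big[\sum_if_i\Big]\le\rho\min_\theta\sum_if_i(\theta).\tag{8}$$
Only these properties are used below. For the losses in Remark 2, multiply the approximating labels by $m$, and divide the output and the losses by $m$. The rescaled losses differ from $f_i^m$ by $O(1/m)$ uniformly, so (7) and (8) hold again.

We repeatedly use the following fact.

**Concentration.** *Let $g\ge0$ be convex and Lipschitz, with a nonempty compact zero set $T$. Let $\psi$ be Lipschitz with $\psi\le0$ on $T$. Along any family of profiles with $\mathsf E[g]\to0$, we have $\limsup\mathsf E[\psi]\le0$.*

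To see this, fix $\delta>0$. By convexity and compactness, $g\ge c_\delta\operatorname{dist}(\cdot,T)$ wherever this distance is at least $\delta$, for some $c_\delta>0$. Hence $\psi\le\operatorname{Lip}(\psi)(\delta+g/c_\delta)$ everywhere, and the fact follows.

**Lemma 4.** *If all types in a profile have the same unique minimizer $p$, then $\mathsf E[\psi]=\psi(p)$ for every Lipschitz $\psi$.*

*Proof.* For the exact types at $p$, the claim follows from (8) and concentration, applied to $\pm(\psi-\psi(p))$. Replace the exact types by the given ones, one at a time. When worker $j$ switches to $f_j$, inequality (7) gives $\mathsf E[f_j-f_j(p)]\le0$ at the new profile. Concentration then gives the claim for that profile. ∎

### C.2 Types That Are Flat on a Convex Set

Let $T$ be a segment or a triangle. For a unit vector $\xi$, let $I_T(\xi)=\{\langle\xi,\theta\rangle:\theta\in T\}$, and define
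$$c_T(\xi,\theta)=\operatorname{clip}_{I_T(\xi)}\langle\xi,\theta\rangle,\qquad W_i^T(\theta)=\int\operatorname{dist}\big(\langle\xi,\theta\rangle,I_T(\xi)\big)\,d\nu_i(\xi).$$
Define $W^T$ in the same way with $\nu$ in place of $\nu_i$. These functions of $\theta$ are Lipschitz, and $W_i^T$ and $W^T$ are convex. Since $\nu$ has full support, $W_i^T$ and $W^T$ vanish exactly on $T$. Assumption 2 gives
$$W^T\le W_i^T\le\kappa W^T.\tag{9}$$

For every measurable $\sigma$ with $|\sigma|\le1$, the function
$$W_i^T(\theta)+\int\sigma(\xi)\,c_T(\xi,\theta)\,d\nu(\xi)\tag{10}$$
is a type up to an additive constant. To construct it, put $\sigma_i=\sigma\,d\nu/d\nu_i$, so that $|\sigma_i|\le1$. Given $x\ne0$, draw a uniform sign $\varsigma$ and set $\xi=\varsigma x/\|x\|$. Write $I_T(\xi)=[\alpha,\beta]$. Assign the label $\varsigma\|x\|\alpha$ with probability $(1+\sigma_i(\xi))/2$, and $\varsigma\|x\|\beta$ otherwise. Give $x=0$ the label $0$. Identity (2) shows that the resulting type is (10) plus a constant. We always use this type, and suppress the constant until Section C.5.

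Suppose that worker $j$ switches from any type to a type $W_j^T+\psi$ with $\psi$ bounded. By (7) and (9),
$$\mathsf E_{\rm new}[W^T]\le\kappa\,\mathsf E_{\rm old}[W^T]+(\sup\psi-\inf\psi).\tag{11}$$

### C.3 Conflicts on a Segment

Fix a worker $i$ and distinct points $p,q$. Write $W=W^{[p,q]}$ and $W_j=W_j^{[p,q]}$. Define
$$\bar v=\int|\langle\xi,p-q\rangle|\,d\nu,\qquad z(\theta)=\frac1{\bar v}\int\operatorname{sign}\langle\xi,p-q\rangle\,\big(c_{[p,q]}(\xi,\theta)-\langle\xi,q\rangle\big)\,d\nu.$$
The function $z$ is Lipschitz, takes values in $[0,1]$, and satisfies $z(tp+(1-t)q)=t$ for $t\in[0,1]$.

For $0<v\le\bar v$, the *segment type of intensity $v$* is $W_i+v(1-z)$ for worker $i$, and $W_j+vz$ for a worker $j\ne i$. These have the form (10). Their unique minimizers are $p$ and $q$, respectively.

Call $\{i\}$ and its complement the two *sides*. Suppose that the workers on one side have segment types of intensity at most $v$. Suppose that all workers on the other side have arbitrary types whose unique minimizer is their own endpoint. Then
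$$\mathsf E[W]\le n\kappa^nv.\tag{12}$$
Indeed, first give the workers on the first side the exact types at that endpoint, so that $\mathsf E[W]=0$ by Lemma 4. Then switch them back one at a time and apply (11).

For a side $J$, let $\mathbf v^J(s)$ be the profile of segment types with intensity $s$ on $J$ and intensity $\bar v$ elsewhere.

**Lemma 5.** *As $s\to0$, the quantity $\mathsf E_{\mathbf v^J(s)}[z]$ converges to the same limit for both sides $J$. We denote this limit by $\lambda_i(p,q)$.*

*Proof.* For a vector $\mathbf v$ of intensities, let $Z(\mathbf v)=\mathsf E_{\mathbf v}[z]$ and $P(\mathbf v)=\mathsf E_{\mathbf v}[W]$. Let $\mathbf v'$ arise from $\mathbf v$ by lowering one intensity from $a$ to $b$. We use the standard pair of incentive inequalities for a single-parameter agent [Myerson, 1981]. Adding the two instances of (7) shows that $Z$ is nondecreasing in $v_i$ and nonincreasing in $v_j$ for $j\ne i$. With $\Delta=|Z(\mathbf v)-Z(\mathbf v')|$, the two instances and (9) then give
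$$P(\mathbf v)\le\kappa P(\mathbf v')+a\Delta,\tag{13}$$
$$b\Delta+P(\mathbf v')\le\kappa P(\mathbf v).\tag{14}$$

Fix a side $J$. By monotonicity, $Z(\mathbf v^J(s))$ has a limit $Z_J$ as $s\to0$. For $s'<s$, lower the intensities in $J$ from $s$ to $s'$, one at a time. All steps move $Z$ in the same direction, so each has $\Delta\le|Z(\mathbf v^J(s))-Z_J|$. Iterating (13) gives
$$P(\mathbf v^J(s))\le\kappa^nP(\mathbf v^J(s'))+n\kappa^ns\,|Z(\mathbf v^J(s))-Z_J|.$$
Let $s'\to0$ and use (12). We conclude that $P(\mathbf v^J(s))=o(s)$.

Next, start from $\mathbf v^J(s)$ and lower the intensities outside $J$ from $\bar v$ to $s$, one at a time. By (14), $P$ remains $o(s)$, and every step has $\Delta=o(1)$. Therefore $Z(s,\dots,s)\to Z_J$. The left-hand side does not depend on $J$, which proves the lemma. ∎

**Lemma 6.** *The following statements hold as $v\to0$.*

*(a) If worker $i$ has the segment type of intensity $v$, and the others have fixed types with unique minimizer $q$, then $\liminf\mathsf E[z]\ge\lambda_i(p,q)$.*

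*(b) If worker $i$ has a fixed type with unique minimizer $p$, and the others have segment types of intensity $v$, then $\limsup\mathsf E[z]\le\lambda_i(p,q)$.*

*Proof.* For (a), switch the workers $j\ne i$ to their segment types of intensity $\bar v$, one at a time. By (12), every intermediate profile has $\mathsf E[W]=O(v)$. At each step, (7) gives
$$\bar v\,\mathsf E_{\rm new}[z]\le\bar v\,\mathsf E_{\rm old}[z]+O(v).$$
The last profile is $\mathbf v^{\{i\}}(v)$, so Lemma 5 proves (a).

For (b), switch worker $i$ to its segment type of intensity $\bar v$. The same argument gives $\mathsf E_{\rm new}[1-z]\le\mathsf E_{\rm old}[1-z]+O(v)$. Now apply Lemma 5 to the other side. ∎

### C.4 Conflicts on a Triangle

We use the following theorem of Hylland [1980], stated for three alternatives and in terms of costs. Published proofs are given by Dutta et al. [2007] and Nandeibam [2013].

**Hylland's theorem.** *Let $Q$ map profiles $\boldsymbol\phi=(\phi_1,\dots,\phi_n)\in(\mathbb R^3)^n$ to probability vectors on three alternatives. Suppose that:*

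1. *$\langle\phi_j,Q(\boldsymbol\phi)\rangle\le\langle\phi_j,Q(\phi_j',\boldsymbol\phi_{-j})\rangle$ for all $j$, $\boldsymbol\phi$ and $\phi_j'$;*
2. *an alternative that is the unique minimizer of every $\phi_j$ receives probability one.*

*Then there are weights $\lambda_j\ge0$ summing to one with the following property. Whenever each $\phi_j$ has three distinct entries, $Q(\boldsymbol\phi)$ assigns to each alternative the total weight of the workers who rank it first.*

Fix a nondegenerate triangle $T$. The matrix $\Gamma=\int\xi\xi^\top d\nu$ is invertible. The map
$$\pi(\theta)=\Gamma^{-1}\int\xi\,c_T(\xi,\theta)\,d\nu$$
is bounded and Lipschitz, and it is the identity on $T$. Extend the barycentric coordinates of $T$ to an affine map $t:\mathbb R^d\to\mathbb R^3$ whose entries sum to one, and put $\tau=t\circ\pi$.

For $\phi\in\mathbb R^3$ and sufficiently small $s>0$, the *triangle type*
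$$W_j^T+s\langle\phi,\tau\rangle$$
has the form (10), up to a constant.

**Lemma 7.** *If $\phi$ has a unique smallest entry, at the vertex $p$, then $p$ is the unique minimizer of the triangle type for all sufficiently small $s>0$.*

*Proof.* Let $C$ be the cone generated by $T-p$. Its polar cone $C^\circ$ has nonempty interior. For a unit vector $\xi\in C^\circ$, the right endpoint of $I_T(\xi)$ is $\langle\xi,p\rangle$. Hence
$$W_j^T(p+e)\ge\omega(e):=\int_{C^\circ}\max\{\langle\xi,e\rangle,0\}\,d\nu.$$
The function $\omega$ is continuous and positively homogeneous. It is positive outside $C$, because $\nu$ has full support.

The function $\psi=\langle\phi,\tau\rangle$ is Lipschitz. It satisfies $\psi(p+e)-\psi(p)\ge c\|e\|$ for small $e\in C$ and some $c>0$. Thus there is $\delta>0$ such that $\psi(p+e)>\psi(p)$ for all small $e\ne0$ with $\operatorname{dist}(e,C)\le\delta\|e\|$. When $\operatorname{dist}(e,C)\ge\delta\|e\|$, compactness gives $\omega(e)\ge c'\|e\|$ with $c'>0$.

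For $s<c'/\operatorname{Lip}(\psi)$, the point $p$ is therefore a strict local minimizer of the type. By convexity, it is the unique global minimizer. ∎

Fix an ultrafilter on $(0,1)$ that converges to $0$. For a bounded function of small $s_1,\dots,s_n$, let $\operatorname{Lim}$ denote the iterated limit along this ultrafilter. It is taken first in $s_1$, then in $s_2$, and so on. Define
$$Q(\boldsymbol\phi)=\operatorname{Lim}\ \mathsf E_{(W_j^T+s_j\langle\phi_j,\tau\rangle)_{j=1}^n}[\tau].$$

**Lemma 8.** *The map $Q$ satisfies the hypotheses of Hylland's theorem. Its weights $\lambda_i^T$ satisfy $\lambda_i^T=\lambda_i(p,q)$ for every worker $i$ and all distinct vertices $p,q$ of $T$.*

*Proof.* Start from the exact types at a vertex, and switch to the triangle types one at a time. By (11), $\mathsf E[W^T]=O(\max_js_j)$. The entries of $\tau$ sum to one and are nonnegative on $T$. By concentration, $Q(\boldsymbol\phi)$ is a probability vector. Condition 2 follows from Lemmas 4 and 7.

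To verify Condition 1, fix $j$, the vectors $\boldsymbol\phi_{-j}$ and small scales $s_{j+1},\dots,s_n$. Let $R(s,\phi)$ be the iterated limit of $\mathsf E[\tau]$ in $s_1,\dots,s_{j-1}$, when worker $j$ has scale $s$ and vector $\phi$. Adding two instances of (7) cancels the terms $W_j^T$ and yields
$$\langle s\phi-s'\phi',\,R(s,\phi)-R(s',\phi')\rangle\le0.$$
Let $R_0(\phi)$ be the limit of $R(s,\phi)$ along the ultrafilter. Take the limit in $s'$, divide by $s$, and take the limit in $s$. Since $R$ is bounded, we obtain $\langle\phi,R_0(\phi)-R_0(\phi')\rangle\le0$. The remaining limits preserve this inequality, which proves Condition 1.

It remains to identify the weights. Order the vertices as $(p,q,o)$. Give worker $i$ the vector $\phi_i=(0,1,2)$, and give every other worker the vector $\phi=(1,0,2)$. By Hylland's theorem,
$$Q(\boldsymbol\phi)=(\lambda_i^T,\,1-\lambda_i^T,\,0).$$
We use the notation of Section C.3 for the segment $[p,q]$. On this segment, $\langle\phi_i,\tau\rangle=1-z$ and $\langle\phi,\tau\rangle=z$. Also, $W^T\le W$ everywhere.

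*First inequality.* Fix small scales $s_1,\dots,s_n$. By Lemma 7, the types of the workers $j\ne i$ have the unique minimizer $q$. Worker $i$ could report its segment type of intensity $v$. Let $\mathsf E'$ be the functional after this deviation. Then (7) gives
$$\mathsf E[\langle\phi_i,\tau\rangle]\le\mathsf E'[\langle\phi_i,\tau\rangle]+\kappa\,\mathsf E'[W]/s_i.$$
Let $v\to0$. By (12), concentration and Lemma 6(a), the left-hand side is at most $1-\lambda_i(p,q)$. Taking $\operatorname{Lim}$ gives $\lambda_i^T\ge\lambda_i(p,q)$.

*Second inequality.* For $k=0,\dots,n$, let $\mathsf E^k$ be the functional at the following profile. Worker $i$ and all workers $j\le k$ have their triangle types. The remaining workers have segment types of intensity $v$. Let $e_k$ be the limit of $\mathsf E^k[\langle\phi,\tau\rangle]$, taken first in $v$ along the ultrafilter and then by $\operatorname{Lim}$.

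We have $e_n=\lambda_i^T$ and $e_i=e_{i-1}$. The type of worker $i$ has the unique minimizer $p$, so (12), concentration and Lemma 6(b) give $e_0\le\lambda_i(p,q)$.

For $k\ne i$, we claim that
$$\mathsf E^{k-1}[W^T]=O\Big(v+\sum_{j<k}s_j\Big).\tag{15}$$
Keep the type of worker $i$, and start the other workers at the exact types at $p$. By Lemma 4, $\mathsf E[W]=0$. First switch those who are to have segment types. Inequality (11) for the segment gives $\mathsf E[W^T]\le\mathsf E[W]=O(v)$. Then switch the workers $j<k$, $j\ne i$, to their triangle types. Inequality (11) for $T$ proves (15).

In profile $k$, worker $k$ could report its segment type, which produces profile $k-1$. Thus
$$\mathsf E^k[\langle\phi,\tau\rangle]\le\mathsf E^{k-1}[\langle\phi,\tau\rangle]+\kappa\,\mathsf E^{k-1}[W^T]/s_k.$$
The limits in $v,s_1,\dots,s_{k-1}$ are taken before the limit in $s_k$, so the last term vanishes by (15). Hence $e_k\le e_{k-1}$ for all $k$, and $\lambda_i^T=e_n\le e_0\le\lambda_i(p,q)$. ∎

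### C.5 Completing the Proof

Let $u,u'$ be linearly independent. Applying Lemma 8 to the triangle with vertices $0,u,u'$ gives
$$\lambda_i(u,0)=\lambda_i(u',0),\qquad\sum_i\lambda_i(u,0)=1.$$
Since $d\ge2$, two parallel nonzero vectors can both be compared with a third vector. Thus $\lambda_i:=\lambda_i(u,0)$ does not depend on $u\ne0$, and $\sum_i\lambda_i=1$.

Fix $i$, let $u$ attain the maximum defining $H_i$, and take $p=u$ and $q=0$. Give every worker $j\ne i$ the exact type $N_j$. Give worker $i$ its segment type of intensity $v$. By (2), this type, with its constant restored, is
$$f_i=W_i+\tfrac12N_i(u)+v\big(\tfrac12-z\big).$$
The total loss at $0$ is $(N_i(u)+v)/2$, and $f_i\ge(N_i(u)-v)/2$ everywhere.

On the segment $[0,u]$, we have $N_j=N_j(u)\,z$. By (12), concentration and Lemma 6(a), $\liminf_{v\to0}\mathsf E[N_j]\ge\lambda_iN_j(u)$. Letting $v\to0$ in (8) therefore gives
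$$\tfrac12N_i(u)+\lambda_i\sum_{j\ne i}N_j(u)\le\tfrac\rho2N_i(u).$$
That is, $\lambda_i\le(\rho-1)/(2H_i)$. Summing over $i$ yields $1\le\frac{\rho-1}2\sum_iH_i^{-1}$, and hence $\rho\ge\rho^*$. ∎
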